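# Worst-Case Boundary Effects in the Estimation of Regression Derivatives on Convex Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boundary kernels remove the boundary effect when the bias is controlled by Taylor's formula. This paper determines how large the effect can be for an arbitrary bounded, convex, symmetric and translation invariant class of regression functions. The errors are Gaussian, and the design density is known and bounded above and below on a convex body in $\mathbb R^D$. Suppose that the derivatives of order $d\ge0$ can be estimated at an interior point with mean squared error $O(n^{-r})$, $0<r<1$. For every boundary point we find the exact exponent that can then be guaranteed. It depends on the domain only through the volumes of thin slabs containing the point. It is attained, up to an arbitrarily small power of $n$, by an estimator of Mack–Müller type with a new kind of boundary kernel. The same volumes give the exact order of the Nikolskii constant, at each boundary point, for exponential sums with a given number of real frequencies.

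Key words: kernel regression estimator, boundary effects, derivatives, minimax risk, convex body, exponential sums.

## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ has a known density $f$ on a convex body $\Omega\subset\mathbb R^D$, and put $m(x)=E[Y\mid X=x]$. Following Mack and Müller (1989), a derivative $\partial^\alpha m(x)$ of order $|\alpha|=d$ can be estimated by

$$\tilde m(x;K)=\frac1n\sum_{j=1}^nK(X_j-x)\frac{Y_j}{f(X_j)},\tag{1.1}$$

where the bandwidth is absorbed in the kernel $K$. At a boundary point, $K$ must be supported in $\Omega-x$. For an interval, Horng (2004) obtained such a kernel from moment equations and showed that the interior rate is retained. Other corrections are given by Gasser and Müller (1979), Ruppert and Wand (1994), Cheng, Fan and Marron (1997) and Müller and Stadtmüller (1999). For density estimation on domains with cusps, see Bertin and Klutchnikoff (2026).

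All these corrections reproduce polynomials. A kernel may, however, have small bias for other reasons, for instance because $m$ depends on few directions or has few dominant frequencies. The interior rate can then be lost. Let $\Omega$ be the unit ball, and let $m$ be a $\beta$-Hölder function of the first coordinate. Averaging over slabs gives the rate $n^{-2\beta/(2\beta+1)}$ in the interior. At the pole, a slab of width $\tau$ has volume of order $\tau^{(D+1)/2}$, and a two-point argument shows that no estimator improves on $n^{-2\beta/(2\beta+(D+1)/2)}$.

We ask how much of an interior rate can always be recovered at the boundary, whatever its source. The answer is expressed through

$$V_x(u,\tau)=\operatorname{vol}\{y\in\Omega:|u\cdot(y-x)|\le\tau\},\qquad V_x(\tau)=\min_{|u|=1}V_x(u,\tau),$$

$$\theta=\theta(x)=\limsup_{\tau\to0}\frac{\log V_x(\tau)}{\log\tau}.\tag{1.2}$$

One has $1\le\theta\le D$. The value is $1$ inside a flat face, $(D+1)/2$ on a sphere, and $D$ at a vertex of a polytope.

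Our kernel reproduces frequencies. From the interior estimators we extract a small set of frequencies at which $m$ may be large. We take a function whose Fourier transform is nonnegative and at least one on this set, and we cut out a piece $U$ of it that lies in a thin cylinder inside $\Omega-x$. The building block of the boundary kernel is the truncated convolution exponential

$$W=-\sum_{l=1}^k\frac{(-2\lambda)^l}{l!}\,U^{*l}.\tag{1.3}$$

Its Fourier transform satisfies $1-\hat W\approx e^{-2\lambda\hat U}$, which is bounded everywhere and negligible on the chosen frequencies.

The closest earlier work concerns signals that admit a good time invariant filter; see Juditsky and Nemirovski (2009) and Ostrovskii, Harchaoui, Juditsky and Nemirovski (2018). There a good one-sided filter is assumed, or is constructed for particular families. For sums of $J$ exponentials in one variable, the optimal squared norm $J^2$ of such a filter is found in Erdélyi (2017) and Ostrovskii (2024). The exponential in (1.3) adapts the factorization used in prediction theory (Helson and Lowdenslager, 1958). The passage from minimax risks to kernels follows Donoho (1994), and the geometry uses minimal caps as in Bárány and Larman (1988).

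Section 2 states the results, Section 3 contains the proofs, and Section 4 concludes.

## 2. Asymptotic results

Fix integers $D\ge1$ and $d\ge0$. We use the following assumptions.

**(A1)** $\Omega\subset\mathbb R^D$ is compact and convex with nonempty interior. The density $f$ is known, vanishes outside $\Omega$, and is bounded away from $0$ and $\infty$ on $\Omega$. The error $Y-m(X)$ is $N(0,\sigma^2)$, $\sigma>0$, and is independent of $X$.

**(A2)** $\mathcal F$ is a nonempty convex class of real $C^d$ functions on $\mathbb R^D$ with $|m|\le1$. If $m\in\mathcal F$, then $-m$ and all translates of $m$ belong to $\mathcal F$.

Write $\nabla^dm=(\partial^\alpha m)_{|\alpha|=d}$, and let

$$R_n(y)=\inf_T\sup_{m\in\mathcal F}E\,|T-\nabla^dm(y)|^2,$$

the infimum being over all estimators. For $0<r<1$ and $x\in\partial\Omega$, put $\gamma=r/(1-r)$ and

$$\gamma_*=\min\left\{\frac{2d\gamma+(\gamma-1)_+}{2d+\theta},\ \frac{2d\gamma+(D+1-\theta)(\gamma-1)_+}{2d+D}\right\},\qquad r_*=\frac{\gamma_*}{1+\gamma_*}.\tag{2.1}$$

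The first theorem gives a rate that can always be reached at the boundary.

**Theorem 2.1.** Assume (A1) and (A2), and suppose that $R_n(z)=O(n^{-r})$ for some $z\in\Omega$ and $0<r<1$. For every $x\in\partial\Omega$ and $\eta>0$ there are kernels $K_{n,\alpha}$, $|\alpha|=d$, supported in $\Omega-x$, such that

$$\sup_{m\in\mathcal F}E\,[\tilde m(x;K_{n,\alpha})-\partial^\alpha m(x)]^2=O(n^{-r_*+\eta}).$$

The second theorem shows that no estimator, linear or not, can guarantee a larger exponent.

**Theorem 2.2.** Assume (A1), and let $x\in\partial\Omega$, $0<r<1$ and $\eta>0$. There is a class satisfying (A2) for which $R_n(z)=O(n^{-r})$ at every interior point $z$, while

$$R_n(x)\ge n^{-r_*-\eta}$$

for infinitely many $n$. If the upper limit in (1.2) is a limit, this holds for all large $n$.

Since $\gamma_*<\gamma$, the two theorems have the following consequence.

**Corollary 1.** Under (A1), at every boundary point there is a class satisfying (A2) whose minimax rate is worse than its interior rate by a power of $n$. For $d\ge1$, a polynomial interior rate over a class satisfying (A2) always gives a polynomial boundary rate. For $d=0$ this is guaranteed if and only if $r>1/2$.

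**Remark 1.** For $D=2$ and $r=4/5$, the values of $r_*$ are as follows.

| | side of a square | circle | corner of a square |
|---|---|---|---|
| $d=0$ | $3/4$ | $2/3$ | $3/5$ |
| $d=1$ | $7/9$ | $25/33$ | $11/15$ |

**Remark 2.** Formula (2.1) has three regimes. If $r\le1/2$, the shape of the boundary plays no role. If $r>1/2$ and $(\theta-1)(\gamma-1)\ge2d$, the first term is the minimum, and the hard functions oscillate essentially in one direction. Otherwise the second term is the minimum, and they also use transversal frequencies when $\theta<D$.

The function $V_x$ also governs trigonometric regression. Let $\mathcal E_J$ be the set of nonzero sums $\sum_{l=1}^Jc_le^{i\omega_l\cdot y}$ with $c_l\in\mathbb C$ and arbitrary $\omega_l\in\mathbb R^D$, and put

$$\Lambda_J(x)=\sup_{g\in\mathcal E_J}\frac{|g(x)|^2}{\int_\Omega|g|^2}.$$

By the Riesz representation theorem, $\Lambda_J(x)$ is the worst case, over the frequencies, of the least $\int|K|^2$ for which (1.1) is unbiased for the value at $x$ of all sums with those frequencies.

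**Theorem 2.3.** For every convex body $\Omega$ there are $c,C>0$ such that, for all $J\ge1$ and $x\in\partial\Omega$,

$$\frac{c}{V_x(J^{-2})}\le\Lambda_J(x)\le\frac{C}{V_x(J^{-2})}.$$

**Remark 3.** The order is $J^2$ inside a flat face, $J^{D+1}$ on a sphere, and $J^{2D}$ at a vertex. The case $D=1$ is in Erdélyi (2017), whose exponential weight we use in the proof. Song, Sun, Weinstein and Zhang (2022) give a bound $J^{O(D)}$ on a cube. For algebraic polynomials of a given degree, see Ditzian and Prymak (2016), who also inscribe affine images of a model domain.

## 3. Proofs

We take $x=0$ and drop the subscript of $V$. The sign $\lesssim$ hides constants that do not depend on $n$, on $m\in\mathcal F$, or on the scale parameters. By convexity,

$$V(u,t\tau)\le t^DV(u,\tau),\qquad V(t\tau)\le t^DV(\tau)\qquad(t\ge1).\tag{3.1}$$

For a kernel $K$, write $K\star m(y)=\int K(t)m(y+t)\,dt$, and call $\hat K(\omega)=\int K(t)e^{i\omega\cdot t}dt$ its symbol. If $g(y)=\int e^{i\omega\cdot y}G(\omega)d\omega$, the support of $G$ is the spectrum of $g$, and $K\star$ multiplies $G$ by $\hat K$.

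For $j\in\mathbb Z^D$, let $Q_j=j+[-1,1]^D$ and $\langle j\rangle=1+|j|_\infty$. Fix $\chi\in C_c^\infty((-1,1)^D)$ whose translates $\chi_j=\chi(\cdot-j)$ sum to one. Fix also a smooth radial $\zeta$ equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$.

If $K$ is supported in $\Omega-y$, then

$$E[\tilde m(y;K)-\partial^\alpha m(y)]^2\lesssim|K\star m(y)-\partial^\alpha m(y)|^2+\|K\|_2^2/n.\tag{3.2}$$

If $m\in\mathcal F$ and $n\int_\Omega m^2\le1$, the samples under $m$ and $-m$ have bounded Kullback–Leibler divergence. Le Cam's two-point bound then gives

$$R_n(y)\gtrsim|\nabla^dm(y)|^2.\tag{3.3}$$

We need four lemmas.

**Lemma 3.1.** There is $\tau_0\in(0,1/2]$ such that the following hold for $0<\tau\le\tau_0$. All constants depend only on $D$ and on the inradius and diameter of $\Omega$.

(a) There is a linear map $T$ with $\|T\|\lesssim1$, $|\det T|\gtrsim V(\tau)/\tau$ and $T([\tau,1]\times[-1,1]^{D-1})\subset\Omega/2$.

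(b) There is a unit vector $u$ with $V(u,\tau)\lesssim V(\tau)$ and $u\cdot y\ge-C\tau$ on $\Omega$.

**Proof.** The case $D=1$ is immediate, so let $D\ge2$. Let $\Omega$ contain the ball with centre $z_0$ and radius $a$. It then contains the ball with centre $y_0=\tau z_0/2$ and radius $\tau a/2$. Let $u_0$ be a unit vector with $u_0\cdot y\ge0$ on $\Omega$, so that $u_0\cdot z_0\ge a$.

Choose the unit vector $u$ to minimize the volume of the cap $\{y\in\Omega:u\cdot(y-y_0)\le0\}$. Comparison with $u_0$ shows that this volume is $O(\tau)$. For small $\tau$ it follows that $u\cdot(z_0-y_0)\ge a/2$, since otherwise the cap contains a fixed part of the first ball.

Let $\Sigma=\{y\in\Omega:u\cdot(y-y_0)=0\}$, with area $|\Sigma|$. The derivative of the cap volume under a rotation of $u$ is a first moment of $\Sigma$ about $y_0$, so $y_0$ is the centroid of $\Sigma$. Hence

$$-(\Sigma-y_0)\subset(D-1)(\Sigma-y_0).\tag{3.4}$$

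By (3.4) and John's theorem, $\Sigma-y_0$ contains a parallelepiped $P$ centred at $0$ with $|P|\gtrsim|\Sigma|$. Taking convex combinations with $z_0$ gives

$$tz_0+P/2\subset\Omega\qquad(\tau/2\le t\le1/2).\tag{3.5}$$

A section parallel to $\Sigma$ at distance $O(\tau)$ is mapped into $\Sigma$ by a contraction towards one of the points $y_0\pm\tau au/2$, with ratio bounded below. Therefore

$$V(\tau)\le V(u,\tau)\lesssim\tau|\Sigma|.\tag{3.6}$$

Let $T$ send the first basis vector to $z_0/4$ and $\{0\}\times[-1,1]^{D-1}$ onto $P/4$. Then $|\det T|\gtrsim|\Sigma|$, and (a) follows.

For (b), the body $Z=P/2+[-\frac14,\frac14]z_0$ is symmetric, has bounded diameter and has volume $\gtrsim|\Sigma|$. By Brunn's theorem, every central slab of half-width $\tau$ meets $Z$ in volume $\gtrsim\tau|\Sigma|$. By symmetry, half of this volume lies in $P/2+[0,\frac14]z_0$, whose translate by $y_0$ is in $\Omega$. Thus $V(C\tau)\gtrsim\tau|\Sigma|$, and (3.1) and (3.6) give $V(u,\tau)\lesssim V(\tau)$.

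Finally, (3.4) gives $u_0\cdot y\le Du_0\cdot y_0\lesssim\tau$ on $\Sigma$. Suppose that $y\in\Omega$ and $w=u\cdot(y_0-y)>0$. The segment from $y$ to $z_0$ meets $\Sigma$ at $(1-s)y+sz_0$ with $s\gtrsim w$. The product of this point with $u_0$ is at least $sa$, so $w\lesssim\tau$. ∎

**Lemma 3.2.** Let $J\ge1$, $1\le M\le\infty$, $N=\min(J,M)$ and $\lambda\ge2+\log J$. Let $E=-E$ be a union of at most $J$ cubes $Q_j$, contained in $\{|\omega|\le M\}$. There is a real kernel $W$ supported in $\Omega/2$ such that

$$\|W\|_2^2\lesssim\frac{\lambda^{5D}J}{N\,V(1/N)},\qquad\|1-\hat W\|_{C^D(Q_j)}\lesssim\begin{cases}1&\text{for all }j,\\e^{-\lambda/2}&\text{if }Q_j\subset E.\end{cases}$$

**Proof.** Put $k=\lceil C_1\lambda^2\rceil$ with a large constant $C_1$, and $\tau=\tau_0/(\lambda kN)$. Take $T$ from Lemma 3.1. Let $\Gamma$ consist of the points of $k\mathbb Z^D$ within sup-distance $k$ of $T^\top E$. This set is symmetric and has $O(J)$ points, whose first coordinates take $O(N)$ values.

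Fix a real, even, smooth $a$ supported in $[-1,1]^D$, with $\hat a\ge0$ everywhere and $\hat a\ge1$ on $[-1,1]^D$. A multiple of the autocorrelation of a narrow bump will do. The function

$$A(t)=k^Da(kt)\sum_{s\in\Gamma}e^{-is\cdot t}$$

is real and even, and $\hat A(\xi)=\sum_{s\in\Gamma}\hat a((\xi-s)/k)$. Consequently

$$0\le\hat A\lesssim1,\quad\hat A\ge1\text{ on }T^\top E,\quad\|A\|_2^2\lesssim k^DJ,\quad\sup_{\xi'}\int\hat A(\xi_1,\xi')\,d\xi_1\lesssim kN,\tag{3.7}$$

with constants independent of $C_1$.

Let $U(t)=A(t)1_{[\tau,1]}(t_1)$. The transform of the indicator is $O(1/(1+|\xi_1|))$, so (3.7) gives $|\hat U|\lesssim\log(kN)$. Since $A$ is even, $2\operatorname{Re}\hat U$ is the symbol of $A-A1_{\{|t_1|<\tau\}}$. By the last bound in (3.7), the subtracted term has symbol $O(\tau kN)$. Thus, for $C_1$ large enough, $w=2\lambda\hat U$ satisfies

$$\operatorname{Re}w\ge\lambda\hat A-C,\qquad|w|\le k/e^2.$$

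Define $W_0$ by the sum (1.3). Since $U$ is supported in $[\tau,1/k]\times[-1/k,1/k]^{D-1}$, the kernel $W_0$ is supported in $[\tau,1]\times[-1,1]^{D-1}$. For $l\ge k$ we have $|w|^l/l!\le e^{-l}$, and so

$$|1-\hat W_0-e^{-w}|\le2|w|e^{-k}.$$

It follows that $|1-\hat W_0|\lesssim1$ everywhere, $|1-\hat W_0|\lesssim e^{-\lambda}$ on $T^\top E$, and $|\hat W_0|\lesssim|w|$. Plancherel's theorem gives $\|W_0\|_2^2\lesssim\lambda^2k^DJ$.

Set $W(y)=W_0(T^{-1}y)/|\det T|$, so that $\hat W(\omega)=\hat W_0(T^\top\omega)$. By (3.1),

$$|\det T|\gtrsim(N\tau)^{D-1}NV(1/N),$$

which yields the norm bound. The function $H=1-\hat W$ is bounded and of bounded exponential type, so Bernstein's inequality bounds its derivatives. On the cubes in $E$, use the interpolation inequality $\|H\|_{C^D}^2\lesssim\|H\|_{C^0}\|H\|_{C^{2D}}$. ∎

**Lemma 3.3.** Under the assumptions of Theorem 2.1, for $\rho=1,2,4,\dots$ and $|\alpha|=d$ there are real kernels $K_{\rho,\alpha}$, supported in $\Omega-z$, with

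$$\|K_{\rho,\alpha}\|_2\lesssim\rho,\qquad\|\partial^\alpha m-K_{\rho,\alpha}\star m\|_\infty\lesssim\rho^{-\gamma}\quad(m\in\mathcal F).\tag{3.8}$$

There are also symmetric sets $S_1\subset S_2\subset S_4\subset\cdots$ with union $\mathbb Z^D$ and

$$\sum_{j\in S_\rho}\langle j\rangle^{2d}\lesssim\rho^2,\tag{3.9}$$

which have the following property. Let $G$ be smooth, $G_j=\|G\|_{C^D(Q_j)}$, and $I\subset\mathbb Z^D$ finite. Let $\mu$ have symbol $G\sum_{j\in I}\chi_j$. Then for $m\in\mathcal F$,

$$\|\mu\star m\|_\infty^2\lesssim\sum_{j\in I}G_j^2,\tag{3.10}$$

$$\|\mu\star m\|_\infty^2\lesssim\rho^{-2\gamma}\sum_{j\in I}G_j^2\langle j\rangle^{-2d}\qquad\text{if }I\cap S_\rho=\emptyset.\tag{3.11}$$

**Proof.** Apply (3.3) to $m/(1+\sqrt n\|m\|_{L^2(\Omega)})$ with $n\asymp\rho^{2/(1-r)}$. This gives

$$|\partial^\alpha m(z)|\lesssim\rho^{-\gamma}+\rho\|m\|_{L^2(\Omega)}\qquad(m\in\mathcal F).$$

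On the span of $\mathcal F$, the functional $\partial^\alpha m(z)$ is thus dominated by the sum of two seminorms: $C\rho^{-\gamma}$ times the gauge of $\mathcal F$, and $C\rho\|\cdot\|_{L^2(\Omega)}$. By the Hahn–Banach theorem it is the sum of two functionals, each dominated by one of them. The second is represented by an $L^2$ kernel. Translation invariance gives (3.8).

Let $S_\rho$ contain all $j$ with $|j|_\infty\le\rho^{2/(2d+D)}$, and all $j$ such that

$$\|\hat K_{\rho',\alpha}\|_{C^D(Q_j)}>\tfrac12(\langle j\rangle/3)^d\quad\text{for some }\alpha\text{ and }\rho'\le\rho.$$

The kernels have a common bounded support. By the Sobolev inequality on each cube,

$$\sum_j\|\hat K_{\rho',\alpha}\|_{C^D(Q_j)}^2\lesssim\|\hat K_{\rho',\alpha}\|_{H^{2D}}^2\lesssim\rho'^2,$$

and (3.9) follows. The inequality $\|\mu\|_1\lesssim\|\hat\mu\|_{H^D}$ gives (3.10).

For (3.11), split $I$ into $D$ parts, so that we may assume $|j_l|=|j|_\infty$ on $I$ for a fixed $l$. Take $\partial^\alpha=\partial_l^d$. For $j\in I$ we have $|j|_\infty\ge2$, and so $|\omega_l|\ge\langle j\rangle/3$ on $Q_j$. Hence the reciprocal of $(i\omega)^\alpha-\hat K_{\rho,\alpha}$ has $C^D(Q_j)$ norm $O(\langle j\rangle^{-d})$. Let $\nu$ have symbol $\hat\mu/((i\omega)^\alpha-\hat K_{\rho,\alpha})$. Then

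$$\mu\star m=\nu\star(\partial^\alpha m-K_{\rho,\alpha}\star m),\qquad\|\nu\|_1^2\lesssim\sum_{j\in I}G_j^2\langle j\rangle^{-2d},$$

and (3.8) completes the proof. ∎

The last lemma constructs a spike at the boundary point together with an echo outside $\Omega$. A kernel that can see the echo recovers the spike from it.

**Lemma 3.4.** Let $1\le q\le D$ and $0<\eta<1/2$. For large $M$, let $u$ attain $V(1/M)$, and put $\Delta_M=\{\omega:u\cdot\omega\ge M/2,\ |\omega|\le C_0M\}$, with $C_0$ a large constant depending on $D$. There is a complex Schwartz function $g$ with spectrum in $\Delta_M$ such that:

(a) $\|g\|_\infty\lesssim M^\eta$, $\ \operatorname{Re}(i^{-d}\partial_u^dg(0))\gtrsim M^d$, and

$$\int_\Omega|g|^2\lesssim M^{1-q+(D-1)\eta}V(1/M)+M^{-D}.$$

(b) For every $t\ge1$ there is a Schwartz kernel $\kappa$, with symbol supported in $\Delta_M$, such that

$$\|g-\kappa\star g\|_\infty\lesssim M^\eta t^{-1/2},\qquad\|\kappa\|_2^2\lesssim M^{(D+1)\eta}\min(t,M^q).$$

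For all fixed $a,k>0$ and $|\alpha|=d$, we have $\int_{|y|>a}|\partial^\alpha\kappa|=O(M^{-k})$ uniformly in $t$.

**Proof.** Use coordinates $y=(y_1,y')$ with $y_1=u\cdot y$. Put $N=\lceil M^{1-\eta}\rceil$, $L=M/N\asymp M^\eta$ and $J=N^q$.

*The spike.* Let $h_1$ and $h_2$ be the characteristic functions of smooth probability densities supported in $[1,2]$ and $[-1,1]^{D-1}$. For $\Gamma\subset\{1,\dots,N\}^{D-1}$ with $\lceil N^{q-1}\rceil$ elements, define

$$g_*(y)=h_1(My_1)\,h_2(Ly')\,\frac1{|\Gamma|}\sum_{l\in\Gamma}e^{iLl\cdot y'}.$$

For $D=1$ only the first factor is present. If $\Gamma$ is chosen uniformly at random, the last average has mean square at most $|\Gamma|^{-1}+|\mathcal D(Ly')|^2$, where $\mathcal D$ is the average over all $l$. By (3.1), $\int_\Omega|h_1(My_1)|^2dy\lesssim V(1/M)$. Parseval's identity on each period gives $\int|h_2(Ly')\mathcal D(Ly')|^2dy'\lesssim M^{1-D}$. So we can fix $\Gamma$ with

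$$\int_\Omega|g_*|^2\lesssim N^{1-q}V(1/M)+M^{-D}.$$

Also $i^{-d}\partial_1^dg_*(0)\ge M^d$.

Let $g_j$ be obtained from $g_*$ by the multiplier $\chi_j(\omega/L)$, and let $k_j$ have symbol $\sum_{|l-j|_\infty\le1}\chi_l(\omega/L)$. Let $I$ be the set of $j$ for which the support of $\hat k_j$ meets the spectrum of $g_*$. Then $|I|\lesssim J$ and

$$\sum_Ig_j=g_*,\quad\sum_Ik_j\star g_*=3^Dg_*,\quad k_j\star g_j=g_j,\quad k_j\star g_l=0\ \text{ if }|j-l|_\infty\ge3.$$

As a function of $\omega/L$, the Fourier transform of $g_*$ has all derivatives $O(L^{-D}J^{-1})$. Hence, for fixed $\beta$ and $k$,

$$|\partial^\beta g_j(y)|\lesssim M^{|\beta|}J^{-1}(1+L|y|)^{-k}.\tag{3.12}$$

*The echo.* Let $t$ and $t'$ range over the powers of two in $[1,J/4]$. Independently, give each $j\in\mathbb Z^D$ the label $t$ with probability $t/J$, and no label otherwise. Let $A_t$ be the set of $j\in I$ with label $t$ such that no other index within sup-distance $2$ has a label. Then $P(j\in A_t)=c_0t/J$ for $j\in I$, where $c_0\in[2^{-5^D},1]$ does not depend on $j$ or $t$.

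Let $\epsilon_j$ be independent symmetric signs, independent of the labels. With $u_0$ as in Lemma 3.1, put $y_*=-M^{-\eta/2}u_0$ and

$$e_t=\frac J{c_0t}\sum_{j\in A_t}\epsilon_jg_j(\cdot-y_*),\qquad g=g_*+\sum_te_t.$$

The distance from $y_*$ to $\Omega$ is $M^{-\eta/2}$. By (3.12), $\sum e_t$ and its derivatives of order $d$ are $O(M^{-k})$ on $\Omega$ for every $k$. This proves the last two claims in (a).

*The kernels.* Put $a_t=1-3^Dc_0\sum_{t'\le t}t'/J$ and

$$\kappa_t=\sum_{t'\le t}\sum_{j\in A_{t'}}k_j+a_t\sum_{j\in A_t}\epsilon_jk_j(\cdot-y_*).$$

Distinct indices in $\bigcup A_t$ are at distance at least $3$. Therefore

$$g-\kappa_t\star g=g_*-\frac{a_tJ}{c_0t}\sum_{j\in A_t}g_j-\kappa_t\star g_*+\sum_{t'>t}e_{t'}.$$

Since $E[\kappa_t\star g_*]=(1-a_t)g_*$, this function has expectation zero. Collecting the terms with index $j$, write it as $\sum_{j\in I}(Z_j-EZ_j)$. The $Z_j$ are independent within each residue class modulo $5\mathbb Z^D$. By (3.12),

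$$|Z_j(y)|\lesssim t^{-1}(1+|y|)^{-1},\qquad\sum_jE|Z_j(y)|^2\lesssim t^{-1}(1+|y|)^{-2}.$$

Fix $p>2D/\eta$. Rosenthal's inequality and integration in $y$ give $E\|g-\kappa_t\star g\|_p\lesssim t^{-1/2}$. Functions with spectrum in $\Delta_M$ satisfy $\|\cdot\|_\infty\lesssim M^{D/p}\|\cdot\|_p$, and $E|A_t|\lesssim t$. There are $O(\log M)$ labels. By Markov's inequality, some realization therefore satisfies

$$\|g-\kappa_t\star g\|_\infty\lesssim M^\eta t^{-1/2},\qquad|A_t|\lesssim t\log M$$

for all of them. For this realization, $\|g\|_\infty\lesssim\log^2M$ and $\|\kappa_t\|_2^2\lesssim L^Dt\log M$.

For real $t\le J/4$, use the largest label not exceeding $t$. For $t>J/4$, use $\kappa=3^{-D}\sum_Ik_j$, which reproduces $g$ and has $\|\kappa\|_2^2\lesssim L^DJ$. The tail bound follows from $|\partial^\alpha k_j(y)|\lesssim M^dL^D(1+L|y|)^{-k}$, valid for every $k$, and from $y_*\to0$. ∎

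**Proof of Theorem 2.1.** If $\gamma_*=0$, then $d=0$ and $K=0$ suffices. Otherwise we construct, for small $\eta$ and large $B$, a kernel $K$ supported in $\Omega$ with

$$\sup_{m\in\mathcal F}|K\star m(0)-\partial^\alpha m(0)|\lesssim B^{-1+C\eta},\qquad\|K\|_2^2\lesssim B^{2/\gamma_*+C\eta},\tag{3.13}$$

where $C$ does not depend on $\eta$. The theorem then follows from (3.2) with $B=n^{r_*/2}$.

*Case 1: $d=0$ and $\gamma>1$.* Take a power of two $\rho\asymp B^{1/(\gamma-1)}$. Apply Lemma 3.2 to the cubes indexed by $S_\rho$, with $J\asymp\rho^2$, $M=\infty$, and $\lambda$ a large multiple of $\log B$. Let $K=W$. Since $V(\tau)\gtrsim\tau^{\theta+\eta}$ for $\tau\le1$,

$$\|W\|_2^2\lesssim B^{2\theta/(\gamma-1)+C\eta}\le B^{2/\gamma_*+C\eta}.$$

Apply Lemma 3.3 to $G=(1-\hat W)\zeta(\cdot/Q)$, $Q\ge1$. Use (3.10) on $S_\rho$, and (3.11) on each $S_{2\rho'}\setminus S_{\rho'}$, $\rho'=\rho,2\rho,\dots$. The total is at most a constant times

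$$\rho e^{-\lambda/2}+\sum_{\rho'}\rho'^{\,1-\gamma}\lesssim B^{-1}.$$

The function $m-W\star m$ is bounded and continuous, so letting $Q\to\infty$ gives the bias bound.

*Case 2: $d\ge1$ and $\gamma\le1$.* Let $g$ be a Littlewood–Paley piece of $m\in\mathcal F$ at frequency $|\omega|\asymp M$. Then $\|g\|_\infty\lesssim M^{-d}\|\nabla^dg\|_\infty$, and (3.8) gives

$$\|\nabla^dg\|_\infty\lesssim\rho^{-\gamma}+\rho M^{-d}\|\nabla^dg\|_\infty.$$

For large $M$, choosing $\rho$ close to a small multiple of $M^d$ yields $\|\nabla^dg\|_\infty\lesssim M^{-\gamma d}$. Thus the functions $\partial^\alpha m$ are bounded in the Hölder–Zygmund space of order $\gamma d$.

Choose $\varphi\in C_c^\infty(\Omega/2)$ with integral one and vanishing moments of orders $1,\dots,p$, where $p>\gamma d$. For $M\ge1$, the function $\varphi_M=M^D\varphi(M\cdot)$ is supported in $\Omega/2$, and

$$\|\partial^\alpha m-\varphi_M\star\partial^\alpha m\|_\infty\lesssim M^{-\gamma d}.\tag{3.14}$$

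This holds for every $\gamma>0$. Let $M_*\ge1$ be the largest power of two not exceeding $B^{1/(\gamma d)}$. For $\gamma\le1$ we have $\gamma_*=2d\gamma/(2d+D)$, and $K=(-1)^d\partial^\alpha\varphi_{M_*}$ satisfies (3.13).

*Case 3: $d\ge1$ and $\gamma>1$.* Put $\psi_1=\varphi$ and $\psi_M=\varphi_M-\varphi_{M/2}$ for $M=2,4,\dots,M_*$. By (3.14), it suffices to estimate each of the $O(\log B)$ quantities $\psi_M\star\partial^\alpha m(0)$ with the bounds (3.13).

Fix $M$, and define $J\ge1$ by

$$B^2=M^{2d\gamma}J^{\gamma-1}.\tag{3.15}$$

Take a power of two $\rho\asymp M^dJ^{1/2}$. Put $L=B^\eta$ and $I=\{j:M/L\le\langle j\rangle\le ML\}$. By (3.9),

$$|I\cap S_{\rho'}|\lesssim\rho'^2(L/M)^{2d}\quad\text{for all }\rho'.\tag{3.16}$$

Apply Lemma 3.2 to the cubes indexed by $I\cap S_\rho$, with $CL^{2d}J$ and $CML$ in place of $J$ and $M$, and with $\lambda$ a large multiple of $\log B$. The kernel $(-1)^d(\partial^\alpha\psi_M)*W$ is supported in $\Omega$. Its squared norm is at most a constant times

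$$B^{C\eta}M^{2d}J\min(J,M)^{\theta-1}.$$

Its bias operator has the Schwartz symbol $G=(i\omega)^\alpha\hat\psi_M(1-\hat W)$. For $p>d+D$,

$$G_j\lesssim\langle j\rangle^d\min(\langle j\rangle/M,\ M/\langle j\rangle)^p,$$

with an additional factor $e^{-\lambda/2}$ on $I\cap S_\rho$. By (3.10), the indices outside $I$ and those in $I\cap S_\rho$ contribute

$$O\big((ML)^{d+D}(L^{-p}+e^{-\lambda/2})\big)$$

to the bias. This is $O(B^{-1})$ when $p$ and $\lambda/\log B$ are large enough. By (3.11), (3.16) and (3.15), the other indices contribute at most a constant times

$$\sum_{\rho'\ge\rho}\rho'^{-\gamma}|I\cap S_{2\rho'}|^{1/2}\lesssim\rho^{1-\gamma}(L/M)^d\asymp L^d/B.$$

Alternatively, the kernel $(-1)^d\partial^\alpha\psi_M$ has zero bias and squared norm $O(M^{2d+D})$. We use whichever of the two kernels has the smaller norm. It remains to verify that

$$M^{2d}\min\{M^D,\ J\min(J,M)^{\theta-1}\}\le B^{2/\gamma_*}.$$

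This is clear for $M=1$. For $M>1$, write $J=M^q$ with $q\ge0$. By (3.15), the claim is

$$\gamma_*\le\Phi(q):=\frac{2d\gamma+(\gamma-1)q}{2d+\min\{D,\ q+(\theta-1)\min(q,1)\}}.$$

The function $\Phi$ is linear-fractional, hence monotone, on $[0,1]$ and on $[1,D+1-\theta]$, and it increases thereafter. Moreover $\Phi(0)=\gamma$, while $\Phi(1)$ and $\Phi(D+1-\theta)$ are the two terms in (2.1). This proves the claim. ∎

**Proof of Theorem 2.2.** Choose $q\in\{1,D+1-\theta\}$ according to the smaller term in (2.1), and put $s_0=d\gamma+q(\gamma-1)_+/2$. Then

$$\gamma_*=\frac{2s_0}{2d+q+\theta-1}.$$

For small $\eta>0$, let $s=s_0+\eta+\gamma(D+2)\eta/2$. Choose a sequence of large numbers $M$, with successive ratios at least $8C_0$, along which $V(1/M)\le M^{-\theta+\eta}$. With $g$ from Lemma 3.4, put

$$m_M=cM^{-d-s}\operatorname{Re}(i^{-d}g).$$

Let $\mathcal F$ be the convex hull of all translates of the functions $\pm m_M$. For small $c>0$ it satisfies (A2).

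*The boundary point.* Since $q+\theta-1\le D$, Lemma 3.4(a) gives

$$|\nabla^dm_M(0)|\gtrsim M^{-s},\qquad\int_\Omega m_M^2\lesssim M^{-\ell},\qquad\ell=2s+2d+q+\theta-1-D\eta.$$

By (3.3), $R_n(0)\gtrsim n^{-2s/\ell}$ for $n=\lfloor c'M^\ell\rfloor$ with a small constant $c'$. As $\eta\to0$, the exponent $2s/\ell$ tends to $r_*$, which gives the stated bound. If (1.2) is a limit, the sequence can be taken geometric. The bound then extends to all large $n$, because $R_n$ is nonincreasing.

*Interior points.* Let $b>0$ be small. The annuli $\{M/2\le|\omega|\le C_0M\}$ are separated by gaps of ratio at least $4$. We can therefore choose $Q\asymp b^{-2/(\gamma(2d+D))}$ such that $\{Q\le|\omega|\le2Q\}$ meets none of them. Let $\kappa_0$ have symbol $\zeta(\omega/Q)$.

For each $M>Q$ in the sequence, put $t=(M^{\eta-s}/b)^2$. If $t\ge1$, let $\kappa_M$ be the kernel of Lemma 3.4(b). Otherwise let $\kappa_M=0$. Define the finite sum

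$$K=(-1)^d\partial^\alpha\Big(\kappa_0+2\operatorname{Re}\sum_{M>Q}\kappa_M\Big).$$

If $M<Q$, then $K\star m_M=\partial^\alpha m_M$. If $M>Q$, only the term with index $M$ acts on $m_M$. Lemma 3.4 and Bernstein's inequality then give $\|K\star m_M-\partial^\alpha m_M\|_\infty\lesssim b$. The same bound follows on all of $\mathcal F$.

For $t\ge1$ we have $\min(t,M^q)\le M^{q(1-1/\gamma)_+}t^{1/\gamma}$. Hence

$$\|\partial^\alpha\kappa_M\|_2^2\lesssim M^{(D+1)\eta+2s_0/\gamma}\,t^{1/\gamma}=M^{-\eta}b^{-2/\gamma}.$$

Also $\|\partial^\alpha\kappa_0\|_2^2\lesssim Q^{2d+D}\asymp b^{-2/\gamma}$. Summing over the sequence gives $\|K\|_2^2\lesssim b^{-2/\gamma}$.

Given an interior point $z$, restrict $K$ to a fixed ball about $0$ contained in $\Omega-z$. By the tail bounds, this changes the bias by $O(Q^{-k})$ for every $k$, which is $O(b)$. Now (3.2) with $b=n^{-r/2}$ gives $R_n(z)=O(n^{-r})$. ∎

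**Proof of Theorem 2.3.** We use the Turán–Nazarov inequality (Nazarov, 1993). It states that, for a sum $h$ of $J$ exponentials in one variable with real frequencies, an interval $I$ and a set $E\subset I$ of positive measure,

$$\sup_I|h|\le(C|I|/|E|)^{J-1}\sup_E|h|,$$

with an absolute constant $C$. Take for $E$ the part of $[0,\frac12]$ on which $|h|^2\le4\int_0^{1/2}|h|^2$. Then $|E|\ge\frac14$, and $|h(t)|^2\lesssim(C't)^{2J}\int_0^{1/2}|h|^2$ for $t\ge\frac12$. If $\lambda$ is a large enough absolute multiple of $J$, it follows that

$$\int_0^\infty|h|^2e^{-2\lambda t}dt\lesssim\int_0^{1/2}|h|^2dt.\tag{3.17}$$

Now equip the span of $J$ distinct exponentials in $D$ variables with the norm

$$\|h\|^2=\int_{[0,\infty)\times[0,1]^{D-1}}|h|^2e^{-2\lambda t_1}dt,$$

and let $h_1,\dots,h_J$ be an orthonormal basis. On this span, $\partial_1$ has imaginary eigenvalues. Integration in $t_1$ gives

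$$\int_{[0,1]^{D-1}}\sum_l|h_l(0,t')|^2dt'=2\lambda J-2\operatorname{Re}\operatorname{tr}\partial_1=2\lambda J.$$

So there is a point $t'$ at which $|h(0,t')|^2\le2\lambda J\|h\|^2$ for all $h$ in the span. The span is translation invariant. Applying (3.17) on each line parallel to the first axis, we obtain

$$|h(0)|^2\lesssim J^2\int_{[0,1/2]\times[-1,1]^{D-1}}|h|^2\qquad(h\in\mathcal E_J).\tag{3.18}$$

Let $\tau=cJ^{-2}$ with a small constant $c\le\tau_0$. The one-dimensional case of (3.18) gives $\int_0^\tau|h|^2dt_1\le\frac12\int_0^1|h|^2dt_1$ on each such line. Thus (3.18) also holds with $[\tau,1]$ in place of $[0,\frac12]$. Apply it to $h=g\circ T$, with $T$ from Lemma 3.1(a), and use (3.1):

$$|g(0)|^2\lesssim\frac{J^2}{|\det T|}\int_\Omega|g|^2\lesssim\frac1{V(J^{-2})}\int_\Omega|g|^2.$$

For the lower bound, take $u$ from Lemma 3.1(b) with the same $\tau$. Put $k=\lceil J/D\rceil$ and

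$$P(t)=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^{2D},\qquad\sin^2\vartheta=\frac t{\operatorname{diam}\Omega}.$$

This is a polynomial in $t$ of degree $D(k-1)<J$, with $P(0)=1$. It satisfies $|P(t)|\lesssim(1+|t|/\tau)^{-D}$ on $[-C\tau,\operatorname{diam}\Omega]$; for negative $t$ this holds because $k|\vartheta|\lesssim1$. By (3.1) and Lemma 3.1(b),

$$\int_\Omega P(u\cdot y)^2dy\lesssim V(u,\tau)\lesssim V(J^{-2}).$$

As $\varepsilon\to0$, the functions $P((e^{i\varepsilon u\cdot y}-1)/(i\varepsilon))\in\mathcal E_J$ converge to $P(u\cdot y)$ uniformly on $\Omega$. This gives the lower bound. ∎

## 4. Conclusion

For classes described by Taylor's formula, a boundary kernel restores the interior rate. For general classes satisfying (A2), under the model (A1), this is not always possible, and (2.1) gives the exact worst-case exponent in every dimension, for every order of derivative and at every boundary point of a convex domain. Estimators of the form (1.1) reach this exponent up to an arbitrarily small power of $n$.

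The kernels depend on the class $\mathcal F$, and the estimator uses the known density $f$. Unknown classes, unknown designs, nonconvex domains and the exact size of the subpolynomial factors are not treated here.
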